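# A Simultaneous Mean Value Theorem for First Order Convex Approximations. Number of Nodes and Choice of Weights

Claude

*Autonomous unpublished manuscript*

Für $m$ Funktionen, die längs einer Strecke stetig sind und bis auf abzählbar viele Punkte konvexe Approximationen erster Stufe besitzen, wird eine Mittelwertformel mit $m+1$ gemeinsamen Knoten bewiesen. Bei weniger als $m$ singulären Punkten genügen $m$ Knoten. Unter zusätzlichen Regularitätsannahmen lassen sich hinreichend kleine Gewichte vorschreiben.

Для $m$ функций, непрерывных на отрезке и обладающих выпуклыми аппроксимациями первого порядка вне счётного множества, получена формула среднего значения с $m+1$ общими узлами. Если особых точек меньше $m$, достаточно $m$ узлов. При дополнительных условиях регулярности достаточно малые веса можно задавать заранее.

Let $m$ functions be continuous along a segment and have first order convex approximations at all but countably many of its points. We prove a mean value formula with nodes and weights common to all the functions. Without any semicontinuity of the approximations, $m+1$ nodes suffice. If there are fewer than $m$ singular points (corners of a kind defined below), $m$ nodes suffice. These numbers are sharp. If the approximations enclose a left and a right derived vector at every point and are upper semicontinuous outside a countable closed set, any sufficiently small weights can be prescribed. A differentiable Lipschitzian plane curve shows that, without the word "closed", even rational weights may be impossible.

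## 1. Introduction

STUDNIARSKI [13: Theorem 1] proved the formula $f(b)-f(a)=\langle x^*,b-a\rangle$, with $x^*\in\partial\varphi_c(0)$ and $c\in\,]a,b[$, for a function $f$ that is continuous along $[a,b]$ and has first order convex approximations $\varphi_x$ in the sense of IOFFE [5]. He assumed that $x\mapsto\varphi_x(\pm(b-a))$ is upper semicontinuous, and showed that this assumption cannot simply be omitted.

For $m$ functions one intermediate point is in general not enough, and one looks for a convex combination over a few common points, called nodes. McLEOD [9] obtained $m$ nodes for differentiable curves in $\mathbf R^m$ whose derivative is continuous from one side. KOROBKOV [8] removed this continuity assumption; his is the closest earlier result known to us. HIRIART-URRUTY [4] treated locally Lipschitzian mappings by means of Clarke's generalized derivatives. For continuous mappings with pseudo-Jacobians, JEYAKUMAR and LUC [6] place the increment in a closed convex hull. As to the weights, the theorem of SEYMOUR and ZASLAVSKY [12] shows that they can be taken equal if the curve is continuously differentiable and sufficiently many nodes are allowed.

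Ioffe's approximations give less information than derivatives or pseudo-Jacobians. They bound each function from above only, so they give no pointwise bound for a difference of two of the functions. Our Theorem 1 shows that they nevertheless yield an exact formula with $m+1$ nodes. It also gives conditions, weaker than upper semicontinuity, under which $m$ nodes suffice or the weights can be prescribed.

For $m=1$, the assumption of [13] is thereby replaced by a condition that is necessary and sufficient for the formula to hold on all subsegments (Corollary 1). Korobkov's theorem extends to approximate derivatives of continuous curves and to bounded pseudo-Jacobians (Corollary 2). Theorem 2 shows that the Seymour–Zaslavsky theorem, unlike McLeod's, does not extend to all differentiable curves. We end with an optimality condition.

The Baire category arguments below follow the classical theory of Dini derivatives (see SAKS [11]). The cones in the proof of Theorem 1 come from proofs of Fenchel's refinement of Carathéodory's theorem (see HANNER and RÅDSTRÖM [3]). The idea of replacing connectedness of the range of a derivative by a convex analogue is Korobkov's [7, 8].

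In what follows, $X$ is a real topological vector space with dual $X^*$. For fixed distinct $a,b\in X$ we put $h=b-a$ and $x_t=a+th$. Inequalities in $\mathbf R^m$ are understood coordinatewise. *Weights* are nonnegative numbers with sum 1, a *continuum* is a nonempty compact connected set, and "null" refers to Lebesgue measure.

## 2. First order convex approximations and slopes of chords

A *first order convex approximation* for $f$ at $x$ is a continuous sublinear function $\varphi:X\to\mathbf R$ such that
$$\limsup_{\lambda\downarrow0}\lambda^{-1}\big(f(x+\lambda u)-f(x)\big)\le\varphi(u)\qquad(u\in X).$$
We write $\partial\varphi(0)=\{x^*\in X^*\mid x^*\le\varphi\}$. By the Hahn–Banach theorem,
$$\{\langle x^*,h\rangle\mid x^*\in\partial\varphi(0)\}=[-\varphi(-h),\varphi(h)].\tag{1}$$

Let $F:[0,1]\to\mathbf R^m$ be continuous. Its *slopes* over a set $S\subset[0,1]$ are the vectors
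$$\Delta(s,t)=\frac{F(t)-F(s)}{t-s}\qquad(s,t\in S,\ s\ne t).$$
Let $K(S)$ be their closed convex hull. It does not change when $S$ is replaced by its closure, and it is empty when $S$ is a singleton. A *right (left) derived vector* at $t$ is a limit in $\mathbf R^m$ of slopes $\Delta(t,s_n)$ with $s_n\downarrow t$ ($s_n\uparrow t$).

A family of compact convex, possibly empty, sets $C(t)\subset\mathbf R^m$, $0<t<1$, is called a *slope field* for $F$ if there is a countable family $\mathcal S$ of closed subsets of $[0,1]$ such that
$$\text{if } G\supset C(t)\text{ is open, then } t\in S \text{ and } K(S)\subset G\text{ for some }S\in\mathcal S.\tag{2}$$
Since $G$ can be taken bounded, we may assume that all the sets $K(S)$, $S\in\mathcal S$, are bounded. The restriction of a slope field to a subinterval is a slope field for the restriction of $F$.

**Proposition 1:** *Let $E$ be countable. A family of compact convex sets $C(t)$ is a slope field for $F$ in each of the following cases.*

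a) *For $t\notin E$, $C(t)=\{w\mid l(t)\le w\le u(t)\}$, where $l(t)\le u(t)$ and, coordinatewise,*
$$\limsup_{s\downarrow t}\Delta(t,s)\le u(t),\qquad \liminf_{s\uparrow t}\Delta(t,s)\ge l(t).$$

b) *For $t\notin E$, $\operatorname{dist}(\Delta(t,s),C(t))\to0$ as $s\downarrow t$.*

c) *For $t\notin E$, $F$ has an approximate derivative at $t$, and $C(t)=\{F'_{\rm ap}(t)\}$.*

**Proof:** Put the singletons of $E$ into $\mathcal S$. Let $I$ range over the closed subintervals of $[0,1]$ with rational ends.

In case a), for $p,q\in\mathbf Q^m$, consider the set of those $t\in I$ for which
$$\Delta(t,s)\le q\quad(s\in I,\ s>t),\qquad \Delta(t,s)\ge p\quad(s\in I,\ s<t).$$
If $t<t'$ belong to this set, the condition at $t$ gives $\Delta(t,t')\le q$, and the condition at $t'$ gives $\Delta(t,t')\ge p$. Add the closures of all these sets to $\mathcal S$. To verify (2), choose $p$ strictly below $l(t)$ and $q$ strictly above $u(t)$, with the box between them contained in $G$, and take a small $I$ around $t$.

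In the other two cases use polytopes $K$ with rational vertices instead of boxes. In b), consider the set of $t\in I$ such that $\Delta(t,s)\in K$ for all $s\in I$, $s>t$. In c), consider the set of $t\in I$ such that, for every $t'\in I\setminus\{t\}$, the points $s$ with $\Delta(t,s)\in K$ fill more than half of the interval between $t$ and $t'$. Between two points $t,t'$ of the latter set there is an $s$ with $\Delta(t,s),\Delta(s,t')\in K$, so $\Delta(t,t')\in K$. In both cases (2) follows on choosing $C(t)\subset\operatorname{int}K$, $K\subset G$, and $I$ small. ■

For the rest of this section, $C$ is a slope field for $F$. We call $t$ *tight* if $C(t)$ contains a left and a right derived vector at $t$.

All but countably many points are tight. Indeed, each $S\in\mathcal S$ has only countably many points that are isolated in $S$ from one side. At any other $t$, (2) shows that every neighbourhood of $C(t)$ contains slopes $\Delta(t,s)$ with $s$ arbitrarily near $t$ on either side.

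Let $H$ be the affine hull of all slopes of $F$. Then $t\mapsto C(t)\cap H$ is also a slope field, as one sees by applying (2) to $G\cup(\mathbf R^m\setminus H)$. It has the same tight points as $C$.

**Proposition 2:** *For every null set $Z$, the vector $\Delta(0,1)$ lies in the interior, relative to $H$, of the convex hull of $R=\bigcup_{t\notin Z}(C(t)\cap H)$.*

**Proof:** We may assume that $C(t)\subset H$ for all $t$. There are tight points outside $Z$, so $R\neq\emptyset$. If the assertion fails, there is a functional $\langle y,\cdot\rangle$, nonconstant on $H$, such that
$$\langle y,w\rangle\le\alpha:=\langle y,\Delta(0,1)\rangle\qquad(w\in R).$$
We shall show that $k(t)=\langle y,F(t)\rangle-\alpha t$ is nonincreasing. Since $k(0)=k(1)$, it is then constant. Thus $\langle y,\cdot\rangle=\alpha$ on $H$, a contradiction.

Let $P$ be the set of points of $]0,1[$ having no neighbourhood on which $k$ is nonincreasing. It is relatively closed and, by the continuity of $k$, has no isolated points. Suppose that $P\neq\emptyset$. Baire's theorem gives $u<v$ in $P$ such that $P$ meets $]u,v[$ and $Q=P\cap[u,v]$ is contained in one member of $\mathcal S$. In particular, $k$ is Lipschitzian on $Q$.

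Extend $k|_Q$ affinely over the gaps of $Q$ to a Lipschitzian function $\tilde k$ on $[u,v]$. Since $k$ is nonincreasing on each gap, $\tilde k'\le0$ there. Almost every $t\in Q$ lies outside $Z$, is a point of differentiability of $\tilde k$, and is not an isolated point of any $S\cap Q$, $S\in\mathcal S$. For such $t$, condition (2) with $G=\{w\mid\langle y,w\rangle<\alpha+\varepsilon\}$ gives $\tilde k'(t)\le\varepsilon$ for every $\varepsilon>0$.

Hence $\tilde k$ is nonincreasing. So $k$ is nonincreasing on $Q$ and on the closure of each gap, and therefore on $[u,v]$. This is impossible, because $P$ meets $]u,v[$. ■

Applying the proposition to subintervals, we get
$$\Delta(u,v)\in\operatorname{conv}\bigcup_{u<t<v}C(t)\qquad(0\le u<v\le1).\tag{3}$$

The field $C$ is *upper semicontinuous* at $t$ if each open set containing $C(t)$ contains $C(s)$ for all $s$ near $t$.

We call $t$ *singular* if there are $u<t<v$ and pairwise disjoint open convex sets $G_0,\dots,G_m\subset\mathbf R^m$, some possibly empty, such that:

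- each $C(s)$, $u<s<v$, is contained in one of the $G_j$;
- all slopes over $[u,t]$ lie in $G_0$, and all slopes over $[t,v]$ lie in $G_1$.

Thus a singular point is a corner of $F$ that the sets $C(s)$ fail to bridge. We have
$$C\text{ is upper semicontinuous at }t\ \Longrightarrow\ t\text{ is tight}\ \Longrightarrow\ t\text{ is not singular}.\tag{4}$$
The first implication follows from (3), applied to convex neighbourhoods of $C(t)$. For the second, the set $G_j$ containing $C(t)$ would meet both $G_0$ and $G_1$. In particular, the singular points form a countable set.

**Proposition 3:** *Let $G_0,\dots,G_m$ be pairwise disjoint open convex sets. Suppose that $]u,v[$ contains no singular point and that each $C(t)$, $u<t<v$, is contained in one of the $G_j$. Then all slopes over $[u,v]$ lie in a single $G_j$.*

**Proof:** Say that a nondegenerate interval has *type* $j$ if all slopes over it lie in $G_j$. By convexity, the union of two adjacent closed intervals of type $j$ has type $j$. Consequently, if every point of an open interval has a neighbourhood with a type, the whole interval has one type $j$. Its closure has type $j$ as well, because a slope involving an endpoint is a proper convex combination of a vector in $G_j$ and vectors in $\overline{G_j}$.

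Let $P$ be the relatively closed set of points of $]u,v[$ having no neighbourhood with a type. It suffices to prove that $P$ is empty. At an isolated point of $P$, small adjacent intervals would have different types, and the point would be singular. So $P$ has no isolated points.

If $P\ne\emptyset$, then (2) and Baire's theorem give $u'<v'$ in $P$ and an index $j$ such that $P$ meets $]u',v'[$ and $K(Q)\subset G_j$, where $Q=P\cap[u',v']$. The closure of each gap of $Q$ has a type. This type is $j$, since the endpoints belong to $Q$. Every closed subinterval of $[u',v']$ splits into at most three intervals, each of which lies in the closure of a gap or has both ends in $Q$. Hence $[u',v']$ has type $j$, a contradiction. ■

The last auxiliary result is a variant of the theorem in [12]. The use of Brouwer's theorem for such questions goes back to ARIAS DE REYNA [1], and chains of translated continua appear in [2].

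**Proposition 4:** *Let $R\subset\mathbf R^d$ and $0\in\operatorname{int}\operatorname{conv}R$. Suppose that there are continua $K_i\subset R$ and points $p_i,q_i\in K_i$ such that the vectors $e_i=q_i-p_i$, $i=1,\dots,d$, form a basis. Then there is $\delta>0$ such that, for any weights $\lambda_1,\dots,\lambda_N\le\delta$, there are $w_j\in R$ with $\sum_j\lambda_jw_j=0$.*

**Proof:** We may ignore zero weights. Choose a finite set $V\subset R$ with $0\in\operatorname{int}\operatorname{conv}V$. Fix $\theta\in\,]0,1/(4d)[$ so small that
$$-\sum_i\mu_i\frac{p_i+q_i}2\in\Big(1-\sum_i\mu_i\Big)\operatorname{conv}V\qquad\text{whenever }0\le\mu_i\le2\theta .$$
Let $\delta\le\theta$. The constants in $O(\delta)$ below depend only on $V$ and the $K_i$.

Choose disjoint sets of indices $J_1,\dots,J_d$ with total weights $\mu_i\in[\theta,2\theta]$. The remaining indices can be distributed among the points of $V$ so that any prescribed shares of their total weight are reproduced up to $\delta$. Thus we can choose $w_j\in V$ for these indices so that their contribution to $\sum\lambda_jw_j$ is
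$$-\sum_i\mu_i(p_i+q_i)/2+O(\delta).$$

For $0<\varepsilon\le1$, join $p_i$ to $q_i$ by a path in the open $\varepsilon$-neighbourhood of $K_i$. As $s_i$ runs through $[0,\mu_i]$, move the points $w_j$, $j\in J_i$, along this path one after another, allowing time $\lambda_j$ for $w_j$. This gives a continuous mapping on $\prod_i[0,\mu_i]$ of the form
$$\sum_{j=1}^N\lambda_jw_j(s)=\sum_{i=1}^d\Big(s_i-\frac{\mu_i}2\Big)e_i+r(s),\qquad r(s)=O(\delta).$$
Fix $\delta$ so small that the coordinates $r_i(s)$ of $r(s)$ in the basis $(e_i)$ are at most $\theta/2$ in absolute value. By Brouwer's theorem, the mapping $s\mapsto(\mu_i/2-r_i(s))_i$ has a fixed point. At that point the weighted sum vanishes. Finally, let $\varepsilon\to0$ and use the compactness of the $K_i$. ■

## 3. The mean value theorem

Let $f_1,\dots,f_m$ be real functions on a set $A\subset X$ with $[a,b]\subset A$ and $]a,b[\,\subset\operatorname{int}A$.

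**Theorem 1:** *Assume that*

a) *the curve $F(t)=(f_1(x_t),\dots,f_m(x_t))$ is continuous on $[0,1]$;*

b) *for each $t\in\,]0,1[$ outside a countable set $E$, every $f_i$ has a first order convex approximation $\varphi_{i,t}$ at $x_t$.*

*Put $C(t)=\prod_{i=1}^m[-\varphi_{i,t}(-h),\varphi_{i,t}(h)]$ for $t\notin E$, and $C(t)=\emptyset$ for $t\in E$. Consider the formula*
$$f_i(b)-f_i(a)=\sum_{j=1}^N\lambda_j\langle x^*_{ij},b-a\rangle\qquad(i=1,\dots,m),\tag{5}$$
*with weights $\lambda_j$, nodes $t_j\in\,]0,1[\,\setminus E$ (repetitions allowed), and $x_{ij}^*\in\partial\varphi_{i,t_j}(0)$.*

(i) *Formula (5) holds with $N\le m+1$ and with all nodes outside any prescribed null set.*

(ii) *If there are at most $m-1$ singular points, then (5) holds with $N\le m$ and with at most one node in any prescribed null set.*

(iii) *Suppose that every point is tight and that $C$ is upper semicontinuous outside a countable relatively closed subset of $]0,1[$. Then there is $\delta>0$ such that (5) can be satisfied with any prescribed weights $\lambda_1,\dots,\lambda_N\le\delta$. In particular, equal weights are possible for all sufficiently large $N$.*

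*The same assertions hold for every continuous $F:[0,1]\to\mathbf R^m$ and every slope field $C$ for $F$, with (5) replaced by*
$$F(1)-F(0)=\sum_{j=1}^N\lambda_jw_j,\qquad w_j\in C(t_j).\tag{6}$$

**Proof:** Assumption b), used in the directions $h$ and $-h$, gives case a) of Proposition 1. Thus $C$ is a slope field. By (1), formulas (5) and (6) are equivalent. It is therefore enough to treat (6) for an arbitrary slope field. Subtracting a linear function from $F$ and translating $C$, we may assume that $F(1)-F(0)=0$.

(i) This follows from Proposition 2 and Carathéodory's theorem.

(ii) Enlarge the prescribed null set $Z$ so that it contains all non-tight points. By Proposition 2, zero is a convex combination, with positive coefficients, of affinely independent vectors $w_j\in C(t_j)$, $t_j\notin Z$. We are done unless there are $m+1$ of them, say $w_0,\dots,w_m$.

In that case every $w\in\mathbf R^m$ has a unique representation
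$$w=-\sum_{i=0}^m\mu_iw_i,\qquad\min_i\mu_i=0.$$
Let $G_j$ consist of those $w$ for which $\mu_j$ is the only vanishing coefficient. The $G_j$ are pairwise disjoint open convex cones, and $w_j\in G_j$.

Suppose that some $w\in C(t)$ lies in none of these cones. Then at least two of its coefficients vanish. Dividing $w+\sum\mu_iw_i=0$ by $1+\sum\mu_i$ gives (6) with at most $m$ nodes, of which only $t$ can belong to $Z$.

Otherwise each $C(t)$, being convex, is contained in one $G_j$. The singular points cut $[0,1]$ into at most $m$ closed intervals, and each of these has a type by Proposition 3. On the other hand, $t_j$ is tight and $C(t_j)\subset G_j$. So $\Delta(t_j,s)\in G_j$ for some $s>t_j$ arbitrarily close to $t_j$. Hence all $m+1$ types occur, which is impossible.

(iii) Now $H$ is a linear subspace. Replace $C(t)$ by $C(t)\cap H$; this preserves tightness and upper semicontinuity. The case $H=\{0\}$ is trivial. Otherwise put $R=\bigcup_tC(t)$. By Proposition 2, zero is interior to $\operatorname{conv}R$ relative to $H$.

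Let $L\subset H$ be the span of all differences $q-p$, where $p$ and $q$ belong to a common continuum contained in $R$. By Proposition 4, it remains to show that $L=H$. Let $\pi:\mathbf R^m\to\mathbf R^m/L$ be the quotient mapping, and let $D$ be the exceptional set in (iii).

On a compact interval $I\subset\,]0,1[\,\setminus D$, the field $C$ is upper semicontinuous and its values are continua. Hence $\bigcup_{t\in I}C(t)$ is a continuum, and $\pi$ is constant on it. By (3), $\pi F$ is affine on $I$.

So the set of points of $]0,1[$ near which $\pi F$ is not affine is contained in $D$. It is countable and relatively closed. If it were nonempty, it would have an isolated point $t$. The slopes of $\pi F$ on the two sides of $t$ are the images under $\pi$ of a left and a right derived vector, which can be chosen in the continuum $C(t)$. These slopes therefore coincide, a contradiction.

Thus $\pi F$ is affine on $[0,1]$, and it is constant because $F(0)=F(1)$. All slopes of $F$ lie in $L$, so $L=H$. ■

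**Remark:** If $E=\emptyset$ and the functions $t\mapsto\varphi_{i,t}(\pm h)$ are upper semicontinuous, then all three parts apply, by (4). For $m=1$, part (ii) then gives [13: Theorem 1].

**Corollary 1:** *Let $m=1$ and let assumptions a), b) hold. The mean value formula with one node is valid on every nondegenerate subsegment of $[a,b]$ if and only if there are no singular points.*

**Proof:** Singularity is a local property and is unaffected by rescaling the segment. So sufficiency follows from (ii).

Let $t$ be singular, with $u,v,G_0,G_1$ as in the definition. Choose a number $\alpha$ separating the open intervals $G_0$ and $G_1$. Then $\alpha\notin C(s)$ for $u<s<v$. The function $F(s)-\alpha s$ is strictly monotone, in opposite senses, on $[u,t]$ and $[t,v]$. Hence $\Delta(u',v')=\alpha$ for some $u<u'<t<v'<v$. By (1), the formula fails on $[x_{u'},x_{v'}]$. ■

**Corollary 2:** a) *If $F:[0,1]\to\mathbf R^m$ is continuous, and approximately differentiable on $]0,1[$, then $F(1)-F(0)$ is a convex combination of $m$ values of $F'_{\rm ap}$.*

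b) *Let $\Phi$ be a continuous mapping of a neighbourhood of $[a,b]\subset\mathbf R^n$ into $\mathbf R^m$. Suppose that at each $x\in\,]a,b[$ it has a bounded pseudo-Jacobian, that is, a nonempty compact set $J(x)$ of matrices with*
$$\limsup_{\lambda\downarrow0}\lambda^{-1}\langle y,\Phi(x+\lambda u)-\Phi(x)\rangle\le\max_{T\in J(x)}\langle y,Tu\rangle\qquad(y\in\mathbf R^m,\ u\in\mathbf R^n).$$
*Then $\Phi(b)-\Phi(a)=\sum_{j=1}^m\lambda_jT_j(b-a)$ for some weights $\lambda_j$, points $c_j\in\,]a,b[$ and matrices $T_j\in\operatorname{conv}J(c_j)$.*

**Proof:** In a), take $C(t)=\{F'_{\rm ap}(t)\}$. In b), take $F(t)=\Phi(x_t)$ and $C(t)=(\operatorname{conv}J(x_t))h$. The hypothesis with $u=\pm h$ shows that $\Delta(t,s)$ stays bounded as $s\to t$ and has all its cluster points in $C(t)$. In both cases $C$ is a slope field by Proposition 1, and every point is tight. Apply (4) and Theorem 1 (ii). ■

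## 4. Sharpness of the assumptions

In this section $X=\mathbf R$ and $[a,b]=[0,1]$.

**Examples:** 1. Let the $f_i$ be smooth, with nonnegative, nonzero derivatives whose supports are disjoint. With the derivatives as approximations, (5) requires $m$ nodes.

2\. Let $0<\tau_1<\dots<\tau_m<1$ and $f_i(t)=\min(t,\tau_i)$. Put $\varphi_{i,t}(u)=u$ for $t<\tau_i$ and $\varphi_{i,t}=0$ for $t\ge\tau_i$. The values of $C$ are the $m+1$ vertices of a simplex having $F(1)-F(0)$ in its interior. So $m+1$ nodes are needed, although only the $m$ points $\tau_i$ can be singular. If $\tau_1$ is irrational, equal weights are impossible. Hence tightness cannot be omitted from (iii).

3\. For $f(t)=|t-1/2|$ with its directional derivatives, the only possible single node is $1/2$. So the exceptional node in (ii) is necessary. The Cantor function shows that $E$ cannot be an arbitrary null set.

The next theorem shows that the exceptional set in (iii) cannot be an arbitrary countable set, even if every point is tight.

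**Theorem 2:** *There is a differentiable Lipschitzian curve $F:[0,1]\to\mathbf R^2$, with $F'$ continuous outside a countable set, such that $F(1)-F(0)$ is not a finite linear combination of values of $F'$ with rational coefficients.*

We shall construct a derivative whose values span a null vector space over $\mathbf Q$. The sets in Step 1 are modelled on the niveau sets of RUZSA [10]. Rapid oscillation, as in Step 2, is the usual way of obtaining derivatives with disconnected range; compare [7].

**Proof:** Write $\|\cdot\|$ for the distance to $\mathbf Z$, and $B(p,r)$ for an open Euclidean disc.

*Step 1: a thin set meeting convex boundaries.* Fix $n\geq1$ and put $k=4n$, $\eta=n^{-2}$. For a positive integer $M$, let $\xi_j=M^j(1,j)$, $j=1,\dots,k$, and
$$O=\{x\in\mathbf R^2\mid\|\langle\xi_j,x\rangle\|<\eta\text{ for all but at most two indices }j\}.$$
This open set contains the lattice $\Gamma=M^{-1}\mathbf Z^2$ and is invariant under it. We claim that, for all large $M$,

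$(*)$ if $W$ is bounded, open and convex, $p\in W\cap\Gamma$ and $r=\operatorname{dist}(p,\partial W)$, then $\partial W$ meets $O\cap B(p,2r)$.

We may assume that $p=0$. The directions of the $\xi_j$ are pairwise nonparallel and do not depend on $M$. So there is $\theta\in\,]0,1/10[$, depending only on $k$, such that every unit vector $e$ satisfies $|\langle\xi_j,e\rangle|\ge5\theta|\xi_j|$ for all but at most one $j$.

Let $r\nu$ be a nearest point of $\partial W$, and let $e$ be a unit vector orthogonal to $\nu$. Then $\partial W$ contains an arc
$$x(u)=ue+\omega(u)\nu\qquad(|u|<r),$$
where $\omega$ is concave and $\sqrt{r^2-u^2}\le\omega(u)\le r$. Since $\omega(\pm2\theta r)\ge r-4\theta^2r$, concavity shows that $\omega$ is $4\theta$-Lipschitzian on $[-\theta r,\theta r]$. We restrict $u$ to this interval; then $|x(u)|<2r$.

Put $\ell_j(u)=\langle\xi_j,x(u)\rangle$. As $M^j\le|\xi_j|\le2kM^j$, all but at most one of the indices satisfy
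$$\theta M^j|u-u'|\le|\ell_j(u)-\ell_j(u')|\le4kM^j|u-u'|.\tag{7}$$
For such an index, every closed interval of length at least $1/(\theta M^j)$ contains a point where $\ell_j$ is an integer. It therefore contains a closed subinterval of length $\eta/(8kM^j)$ on which $\|\ell_j\|<\eta$.

For large $M$, the latter length is at least $1/(\theta M^{j+1})$. Also, for large $M$, we have $2\theta r\ge1/(\theta M^j)$ whenever $M^jr\ge M^{1/2}$. Taking nested intervals in increasing order of $j$, we find $u$ such that $\|\ell_j(u)\|<\eta$ for every $j$ that satisfies (7) and $M^jr\ge M^{1/2}$.

If $M^jr\le M^{-1/2}$, then $|\ell_j(u)|\le4kM^{-1/2}<\eta$ for large $M$. At most one index lies strictly between these two ranges. Hence $x(u)\in O$. The lower bounds on $M$ depend only on $n$, so $(*)$ is proved.

*Step 2: joining points by derivatives with values in $O$.* Call a bounded function $g$ from a compact interval into $\mathbf R^2$ *admissible* if:

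- it is everywhere the derivative of its indefinite integral (one-sidedly at the ends);
- it is continuous outside a countable closed set $\Sigma$ with $g(\Sigma)\subset\mathbf Q^2$.

Admissibility is preserved by affine changes of the variable, and by concatenation when the values at the junction agree.

Let $M$ satisfy $(*)$, and let $p\in\Gamma$, $\varepsilon>0$ and $U=O\cap B(p,\varepsilon)$. We claim that

$(**)$ for $p'\in\Gamma\cap B(p,\varepsilon/2)$ and $z\in B(p,\varepsilon/2)$, there are admissible functions with values in $U$, starting at $p$ and ending at $p'$, whose mean values are arbitrarily close to $z$.

Let $D$ be the set of final values of admissible functions in $U$ that start at $p$. Appending short segments shows that $D$ is open and relatively closed in $U$. Put $W=\operatorname{conv}D$.

Every $z\in W$ is a limit of mean values of admissible loops in $U$ based at $p$. Indeed, write $z$ as a convex combination of points of $D$, travel quickly to each of them, rest there for the appropriate time, and return quickly to $p$.

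Suppose also that $z\in U\cap\mathbf Q^2$. Place such loops, with means tending to $z$, on the intervals $[1-1/i,\,1-1/(i+1)]$, and put $g(1)=z$. For $t$ in the $i$th interval,
$$\int_t^1(g-z)=O(i^{-2})+o(i^{-1})=o(1-t).$$
So $g$ is admissible, and $z\in D$.

A point of $\partial W\cap U$ would thus be a limit of points of $D$, and would belong to $D\subset W$. Since $W$ is open, $\partial W\cap U=\emptyset$. By $(*)$, it follows that $B(p,\varepsilon/2)\subset W$. In particular $p'\in D$. A suitable loop followed by a quick passage to $p'$ proves $(**)$.

*Step 3: approximation.* Let $g$ be admissible on $[0,1]$, with exceptional set $\Sigma\supset\{0,1\}$. Given $n$ and $\varepsilon>0$, take $M$ so large that $(*)$ holds and every point of the plane is at distance less than $\varepsilon/8$ from $\Gamma$.

Divide $[0,1]\setminus\Sigma$ into a locally finite family of nonoverlapping compact intervals $I$ such that $|I|\le\operatorname{dist}(I,\Sigma)^2$ and the oscillation of $g$ on $I$ is less than $\varepsilon/8$. For each endpoint $t$ choose $p(t)\in\Gamma\cap B(g(t),\varepsilon/8)$.

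By $(**)$, on $I=[t,t']$ there is an admissible $\tilde g$ from $p(t)$ to $p(t')$, with values in $O\cap B(p(t),\varepsilon)$, such that $|\int_I(\tilde g-g)|\le|I|^2$. Put $\tilde g=g$ on $\Sigma$. Then $|\tilde g-g|\le2\varepsilon$.

Let $t\in\Sigma$, $s\in[0,1]$ and $\tau=|s-t|$. Every $I$ meeting the interval between $t$ and $s$ has length at most $\tau^2$, and at most one of them is cut by $s$. Therefore
$$\Big|\int_t^s(\tilde g-g)\Big|\le\tau^3+2\varepsilon\tau^2 .$$
It follows that $\tilde g$ is admissible on $[0,1]$. Its exceptional set consists of $\Sigma$, the endpoints of the intervals $I$, and the exceptional sets of the pieces. Outside $\Sigma$, the values of $\tilde g$ lie in $O$.

*Step 4: iteration.* Start with a continuous $g_0$ taking three noncollinear rational values on $\Sigma_0=\{0,\frac12,1\}$. Obtain $g_n,\Sigma_n$ from $g_{n-1},\Sigma_{n-1}$ by Step 3 with parameters $n,\varepsilon_n$. Denote the corresponding set $O$ by $O_n$.

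Let $O_n'$ be defined like $O_n$, with $2\eta$ in place of $\eta$. It contains the $\rho_n$-neighbourhood of $O_n$ for some $\rho_n>0$. We choose successively
$$\varepsilon_n=2^{-n-2}\min(1,\rho_1,\dots,\rho_{n-1}).$$
Then $g_n$ converges uniformly to a bounded derivative $g$, which is continuous outside the countable set $\bigcup\Sigma_n$. On that set $g$ has rational values, including the three initial ones. All its other values lie in $\Lambda=\bigcap_nO_n'$.

The group generated by $\Lambda$ is null. To see this, let $x$ be a sum of at most $n$ elements of $\pm\Lambda$. At stage $n$, at least $2n$ of the $4n$ indices satisfy
$$\|\langle\xi_j,x\rangle\|\le2n\eta=2/n.$$
Each of these inequalities defines a set of measure at most $4/n$ in every unit lattice square. By Markov's inequality, the set $A_n$ where at least half of them hold has measure at most $8/n$ in each such square. The group is contained in $\liminf A_n$, which is null.

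Consequently, the rational span $V$ of $\Lambda\cup\mathbf Q^2$ is null. It contains all values of $g$.

The slopes of $F_0(t)=\int_0^tg$ form a path-connected set. This set is not contained in a line, since its closure contains the range of $g$. So it contains a continuum $K$ that lies in no line. For every such plane continuum, $K+K$ has interior points [2: Theorem 3]. Hence some slope $\Delta(u,v)$ of $F_0$, $u<v$, is not in $V$. The curve
$$F(t)=F_0(u+t(v-u))/(v-u)$$
has the required properties. ■

## 5. An application

Consider the problem
$$\text{minimize } f_1(x)\quad\text{subject to}\quad f_i(x)\le0\ \ (1<i\le k),\quad f_i(x)=0\ \ (k<i\le m),\tag{8}$$
on an open convex subset of $X$, and let $\bar x$ be feasible. Call $y\in\mathbf R^m$ a *multiplier* if $y_1>0$, and if $y_i\ge0$ and $y_if_i(\bar x)=0$ for $1<i\le k$. In the following condition the equality constraints need only upper approximations, and the multiplier may depend on the points tested.

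**Proposition 5:** *Suppose that, for each feasible $x\ne\bar x$,*

a) *assumptions a), b) of Theorem 1 hold on $[\bar x,x]$;*

b) *for any $m+1$ nodes $t_j$ and any $x_{ij}^*\in\partial\varphi_{i,t_j}(0)$, there is a multiplier $y$ with $\sum_iy_i\langle x_{ij}^*,x-\bar x\rangle\ge0$ for every $j$.*

*Then $\bar x$ is a global solution of (8). On segments with fewer than $m$ singular points, it suffices to require b) for $m$ nodes.*

**Proof:** Take the representation (5) on $[\bar x,x]$ given by Theorem 1 (i) or (ii), and choose $y$ for its nodes and functionals. Summing the inequalities in b) with the weights $\lambda_j$ gives
$$\sum_iy_i\big(f_i(x)-f_i(\bar x)\big)\ge0.$$
The terms with $i>1$ are nonpositive. Hence $f_1(x)\ge f_1(\bar x)$. ■
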